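\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}{\widetilde{\nabla}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Recovering a Fixed Solution of a Polyak--\L{}ojasiewicz Problem\\
from Noisy Gradients: What a Shared Random Seed Can and Cannot Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an $L$-smooth function on $\R^n$ satisfy the Polyak--\L{}ojasiewicz condition with constant $\mu=L/\kappa$ and have a minimizer within distance $R$ of the starting point. Its gradient is known up to an additive error of norm at most $\Delta\le\mu R$. Early stopping brings the gradient method close to some solution. We ask whether a method can come close to the same solution for every noise, when the method and this solution may depend on a common random seed that the noise does not see.

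We show that the gradient method with randomly rounded gradients does so, to any accuracy $\eps\ge80\Delta/\mu$, with probability at least $\exp(-\theta-\theta^2)$, where $\theta=O(\kappa\sqrt n\,\Delta/(\mu\eps))$. Our main result is a converse for all methods, with any number of gradient evaluations. Let $\kappa$ be large and $n\ge\kappa^8$, and let the chosen solution be at most polynomially in $\kappa$ farther from the starting point than the nearest one. Then for $\Delta/L\le\eps\le cR(\Delta/LR)^{C/\kappa}$, with absolute constants $c$ and $C$, the parameter $\theta$ is optimal up to a power of $\kappa$ and a factor $(L\eps/\Delta)^{C/\kappa}$. For large $\kappa$ and $n\ge(LR/\Delta)^{28}$, the probability of reaching these accuracies is exponentially small however the solution is chosen. So in high dimension the best exponent of $\Delta$ has order $1/\kappa$ even with a shared seed, and the stopped gradient method attains this order.

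\medskip\noindent\textbf{Keywords:} Polyak--\L{}ojasiewicz Condition $\cdot$ Inexact Gradient $\cdot$ Stopping Rule $\cdot$ Randomized Method $\cdot$ Reproducibility $\cdot$ Lower Bound

\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C26 $\cdot$ 90C31 $\cdot$ 65J20
\end{abstract}

\section{Introduction}

Large non-convex problems are usually solved by gradient methods. Their analysis normally starts from $L$-smoothness of the objective function $f$ in the Euclidean norm:
\begin{equation}\label{smooth}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\forall x,y\in\R^n.
\end{equation}
Suppose that $f$ also satisfies the Polyak--\L{}ojasiewicz condition (PL-condition)
\begin{equation}\label{PL}
f(x)-f^*\le\frac1{2\mu}\|\nabla f(x)\|^2\quad\forall x\in\R^n,\qquad f^*=\inf f .
\end{equation}
Then the gradient method converges linearly to a point of the solution set $X^*(f)$ \cite{Polyak,Karimi}. This set need not be a single point, or even convex. The standard example is the squared residual of an underdetermined nonlinear system with a uniformly non-degenerate Jacobian matrix.

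Often one has only an inexact gradient, by which we mean a Borel map $\tn f$ such that
\begin{equation}\label{noise}
\|\tn f(x)-\nabla f(x)\|\le\Delta\quad\forall x\in\R^n.
\end{equation}
The iterates of the method
\begin{equation}\label{GD}
x_{k+1}=x_k-\frac1L\tn f(x_k)
\end{equation}
can then drift along $X^*(f)$ without bound. Stonyakin, Kuruzov and Polyak proposed a stopping rule that prevents this. They estimated the distance from the output to $x_0$ and proved the following.

\begin{theorem}[{\cite[Theorem 2.2]{SKP}}]\label{thm:SKP}
Under \eqref{smooth}--\eqref{noise} with $\Delta>0$, the method \eqref{GD} reaches a point $x_N$ with
\begin{equation}\label{stop}
\|\tn f(x_N)\|\le\sqrt6\,\Delta,
\end{equation}
and at the first such point $f(x_N)-f^*\le7\Delta^2/\mu$.
\end{theorem}

\subsection{The formulation of the problem}

Theorem~\ref{thm:SKP} places the output near a solution, but that solution depends on the noise. In regularization theory, where early stopping originates \cite{EK}, one asks for more: the output should approach one definite solution as $\Delta\to0$. The same question arises when a computation is repeated with different numerical errors and is expected to give the same answer. For convex $f$, a gradient step is non-expansive, so $k$ noisy steps deviate from $k$ exact steps by at most $k\Delta/L$. For non-convex $f$, the deviation can double in a single step.

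A natural remedy is to fix a random seed and use it to round the noise away. We study how much any use of a seed can achieve.

Fix $x_0$ and $R>0$. Let $\mathcal F$ be the class of functions on $\R^n$ that satisfy \eqref{smooth}, \eqref{PL} and $\dist(x_0,X^*(f))\le R$. Throughout the paper,
$$
0<\Delta\le\mu R,\qquad \kappa=\frac L\mu\ge1,\qquad \delta=\frac{\Delta}{LR}\le\frac1\kappa .
$$
The \emph{seed} $\omega$ is an arbitrary random element. A \emph{method} is any rule $\widehat x=\widehat x(\tn f,\omega)\in\R^n$. It may use all the parameters and the whole map $\tn f$. A \emph{target} is any rule $x_*=x_*(f,\omega)\in X^*(f)$; it names the desired solution and does not depend on the noise. Both rules are measurable in $\omega$, and the designer of the method chooses both. The \emph{reliability} of the pair at accuracy $\eps$ is
$$
\Pi(\eps)=\inf_{f\in\mathcal F}\ \inf_{\tn f}\ \mathbb P\big\{\|\widehat x(\tn f,\omega)-x_*(f,\omega)\|\le\eps\big\},
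$$
where $\tn f$ runs over the maps satisfying \eqref{noise}. Thus the noise is arbitrary, but it is fixed before the seed is drawn. As in \cite{SKP}, we are mainly interested in solutions that are not far from the starting point. A target is \emph{$K$-local} if always
$$
\|x_*(f,\omega)-x_0\|\le K\dist(x_0,X^*(f)).
$$

The closest earlier work is that of Ahn et al.\ \cite{Ahn} and Zhang et al.\ \cite{Zhang}, who bound the deviation between two runs with inexact oracles for convex problems. Rounding with a shared seed is a basic tool of replicable learning \cite{ILPS}. Random partitions of $\R^n$ into cells of unit radius necessarily lose a factor of order $\sqrt n$ \cite{Charikar}. This fact alone gives no lower bound for our problem, since two runs have to produce only close outputs, not equal ones, and in the convex case no dimension factor appears. Concerning the set $X^*(f)$, it is a manifold if $f$ is of class $C^2$ \cite{RB,BCR}, while without smoothness it can be any non-empty closed set \cite{Garrigos}.

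We first note that the method \eqref{GD} with the rule \eqref{stop} has error $O(\sqrt\kappa R\,\delta^{1/(6\kappa)})$ in every dimension (Proposition~\ref{prop:GD}). We then analyze a variant with random rounding, whose error is linear in $\Delta$ but grows with $n$ (Theorem~\ref{thm:upper}). Both have $7\sqrt\kappa$-local targets.

The main result is Theorem~\ref{thm:local}. For large $\kappa$ and $n\ge\kappa^8$, it bounds the reliability of every method with a local target, both when the reliability is close to one and when it is exponentially small. As a consequence (Corollary~\ref{cor}), for large $\kappa$, $n\ge\kappa^{10}$ and $7\sqrt\kappa$-local targets, the best accuracy attainable with failure probability $\beta\le1/2$ is
$$
R\,\min\Big\{\frac{\sqrt n}{\beta}\,\delta,\ \ \delta^{\Theta(1/\kappa)}\Big\},
$$
up to powers of $\kappa$ and a factor $(\sqrt n/\beta)^{O(1/\kappa)}$. So at constant confidence the seed stops helping when $n$ reaches about $\delta^{-2}$. Theorem~\ref{thm:global} removes the locality assumption for large $\kappa$ and $n\ge\delta^{-28}$.

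The lower bounds use a function whose solution set is a very rough graph over $\R^m$, and whose condition number does not depend on $m$. Two nearby points of this graph have almost identical projections to $\R^m$. A reliable method therefore has to behave like a rounding scheme on $\R^m$, and a count of lattice walks limits such schemes. To exclude distant targets, we make the function periodic with respect to a dense lattice of Barnes--Wall type.

\section{The Proposed Methods and Main Theoretical Results}

\subsection{The gradient method with a constant step-size}

The arguments of this subsection are standard. Put $r(x)=\sqrt{2(f(x)-f^*)/\mu}$. By \eqref{smooth} and \eqref{PL},
\begin{equation}\label{r}
\mu r(x)\le\|\nabla f(x)\|\le\sqrt{L\mu}\,r(x),\qquad r(x_0)\le\sqrt\kappa\,\dist(x_0,X^*(f)).
\end{equation}
Consider any steps of the form
\begin{equation}\label{rel}
x_{k+1}=x_k-\frac{g_k}L,\qquad \|g_k-\nabla f(x_k)\|\le0.7\,\|\nabla f(x_k)\| .
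\end{equation}
Smoothness gives
$$
f(x_{k+1})-f(x_k)\le\frac{\|g_k-\nabla f(x_k)\|^2-\|\nabla f(x_k)\|^2}{2L}\le-\frac{\|\nabla f(x_k)\|^2}{4L}.
$$
Since $r(x_k)^2-r(x_{k+1})^2\le2r(x_k)(r(x_k)-r(x_{k+1}))$, it follows from \eqref{r} that
\begin{equation}\label{drop}
r(x_k)-r(x_{k+1})\ge\frac{\|\nabla f(x_k)\|}{4L}.
\end{equation}
The right-hand side is at least $r(x_k)/(4\kappa)$ and at least $\|x_{k+1}-x_k\|/7$. So, as long as \eqref{rel} holds,
\begin{equation}\label{length}
r(x_k)\le e^{-k/(4\kappa)}r(x_0),\qquad \|x_l-x_k\|\le7r(x_k)\quad(l\ge k).
\end{equation}
In particular, an infinite sequence \eqref{rel} converges to a solution that lies within $7\sqrt\kappa\dist(x_0,X^*(f))$ of $x_0$.

Let $\bar x_k$ be the iterates of the exact gradient method and $x_*$ their limit. Let $x_k$ be the iterates \eqref{GD}, and let $N$ be the first index satisfying \eqref{stop}. For $k<N$ we have $\|\nabla f(x_k)\|>(\sqrt6-1)\Delta$, so \eqref{rel} holds. By induction, $\|x_k-\bar x_k\|\le(2^k-1)\Delta/L$.

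Fix an integer $j\ge0$. If $N\le j$, then $\|\nabla f(\bar x_N)\|\le4\cdot2^j\Delta$, and \eqref{r} and \eqref{length} give $\|x_N-x_*\|\le29\cdot2^j\Delta/\mu$. If $N>j$, then
$$
\|x_N-x_*\|\le7r(x_j)+\|x_j-\bar x_j\|+7r(\bar x_j)\le14\sqrt\kappa Re^{-j/(4\kappa)}+2^j\Delta/L .
$$
Take $j=\lceil\frac12\log_2\frac1{\kappa\delta}\rceil$. As $\Delta/\mu=\kappa\delta R$, both bounds are at most $58\sqrt\kappa R(\kappa\delta)^{1/(6\kappa)}$. This proves the following.

\begin{proposition}\label{prop:GD}
For $f\in\mathcal F$, the method \eqref{GD} with the stopping rule \eqref{stop} satisfies
$$
\|x_N-x_*\|\le70\sqrt\kappa\,R\,\delta^{1/(6\kappa)},
$$
where $x_*$ is the limit of the exact gradient method. This target is $7\sqrt\kappa$-local.
\end{proposition}

\subsection{A variant of the gradient method with random rounding}

We use the random partition by balls from \cite{Charikar}. Take a Poisson process of unit intensity on $\R^n\times[0,\infty)$, and regard the last coordinate as time. Let $\mathcal B(y)$ be the position of the earliest point of the process that falls in the unit ball around $y$.

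Let $U$ be uniform on $[0,1]$ and independent of the process. For $g\ne0$, let $\rho(g)$ be the unique number of the form $2^{U+i}$, $i\in\Z$, in the interval $(\|g\|/4,\|g\|/2]$. Define
$$
\mathcal Q(g)=\rho(g)\,\mathcal B\big(g/\rho(g)\big),\qquad \mathcal Q(0)=0 .
$$
Then $\|\mathcal Q(g)-g\|\le\|g\|/2$. We claim that if $g\ne0$ and $\|g'-g\|\le\nu\|g\|$ with $\nu\le1/4$, then
\begin{equation}\label{agree}
\mathbb P\{\mathcal Q(g)=\mathcal Q(g')\}\ge\exp\big(-12\sqrt n\,\nu-4n\nu^2\big).
\end{equation}

Indeed, $\rho(g)=\rho(g')$ with probability $1-|\log_2(\|g'\|/\|g\|)|\ge1-2\nu\ge e^{-4\nu}$. In that case $\mathcal B$ is applied to two points at distance $d\le4\nu\le1$. Its two values agree with probability equal to the ratio of the volumes of the intersection and the union of two unit balls. We bound this ratio in two ways.
\begin{itemize}
\item Let $V_n$ be the volume of the unit ball in $\R^n$. The symmetric difference has volume at most $2dV_{n-1}\le\sqrt n\,dV_n$, so the ratio is at least $1-\sqrt n\,d$.
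\item The intersection contains a ball of radius $\sqrt{1-d^2/4}$, so the ratio is at least $\frac12e^{-nd^2/4}$.
\end{itemize}
Use the first bound if $\sqrt n\,d\le1/2$ and the second otherwise. In both cases the ratio is at least $\exp(-2\sqrt n\,d-nd^2/4)$, and \eqref{agree} follows.

\begin{algorithm}[ht]
\caption{Gradient Method with Random Rounding.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $L$, a threshold $\eta$, and a seed consisting of independent copies $\mathcal Q_0,\mathcal Q_1,\dots$ of $\mathcal Q$.
\STATE Set $k:=0$.
\STATE If $\|\tn f(x_k)\|\le\eta$, stop and return $\widehat x=x_k$.
\STATE Set $x_{k+1}:=x_k-\frac1L\mathcal Q_k(\tn f(x_k))$ and $k:=k+1$. Go to Step 2.
\end{algorithmic}
\end{algorithm}

Let $\eps\ge80\Delta/\mu$ and $\eta=\mu\eps/8$, so that $\eta\ge10\Delta$. Wherever the stopping test fails, $\|\nabla f\|\ge0.9\eta\ge9\Delta$. The rounded inexact gradient then differs from $\nabla f$ by at most $\frac12\|\nabla f\|+\frac32\Delta\le\frac23\|\nabla f\|$. So every step satisfies \eqref{rel}. By \eqref{r} and \eqref{length}, the algorithm stops at the latest when $LRe^{-k/(4\kappa)}\le0.9\eta$.

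As the target we take the limit $x_*$ of the noise-free sequence with the same seed:
$$
\bar x_0=x_0,\qquad \bar x_{k+1}=\bar x_k-\frac1L\mathcal Q_k(\nabla f(\bar x_k)).
$$
This sequence also satisfies \eqref{rel}. Let $N$ be the first $k$ with $\|\tn f(\bar x_k)\|\le\eta$; it is a bounded stopping time. Let $A_k$ be the event that $\mathcal Q_i(\tn f(\bar x_i))=\mathcal Q_i(\nabla f(\bar x_i))$ for all $i<\min\{k,N\}$. On $A_N$ the algorithm returns $\bar x_N$, and
$$
\|\bar x_N-x_*\|\le7\|\nabla f(\bar x_N)\|/\mu\le7.7\,\eta/\mu\le\eps .
$$

It remains to estimate $\mathbb P(A_N)$. For $i<N$ put $\nu_i=\Delta/\|\nabla f(\bar x_i)\|\le1/9$. We have $\|\nabla f(\bar x_i)\|\ge\max\{0.9\eta,\mu r(\bar x_i)\}$, so \eqref{drop} gives, for every seed,
$$
\sum_{i<N}\nu_i\le4L\Delta\sum_{i<N}\frac{r(\bar x_i)-r(\bar x_{i+1})}{\max\{0.9\eta,\mu r(\bar x_i)\}^2}
\le4L\Delta\int_0^\infty\frac{dr}{\max\{0.9\eta,\mu r\}^2}=\frac{8\kappa\Delta}{0.9\eta}\le\frac{72\kappa\Delta}{\mu\eps}.
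$$
By \eqref{agree}, the sequence $\mathbf 1_{A_k}\exp\big(\sum_{i<\min\{k,N\}}(12\sqrt n\,\nu_i+4n\nu_i^2)\big)$ is a submartingale. Its expectation at time $N$ is therefore at least $1$. Together with $\sum\nu_i^2\le(\sum\nu_i)^2$, this gives the following result.

\begin{theorem}\label{thm:upper}
Let $\eps\ge80\Delta/\mu$ and $\eta=\mu\eps/8$. On $\mathcal F$, Algorithm~\ref{alg} makes at most $\lceil4\kappa\ln\max\{1,9\kappa R/\eps\}\rceil$ steps. With respect to a $7\sqrt\kappa$-local target that depends on neither $\Delta$ nor $\eps$, its reliability satisfies
$$
\Pi(\eps)\ge\exp(-\theta_+-\theta_+^2),\qquad \theta_+=10^3\kappa^2\sqrt n\,\frac{\Delta}{L\eps}.
$$
\end{theorem}

\begin{remark}
We count only gradient evaluations and do not claim that $\mathcal B$ is cheap to compute. One may replace $\mathcal B$ by rounding to a randomly shifted cubic grid with spacing $2/\sqrt n$. This takes $O(n)$ operations and separates two points at distance $d$ with probability at most $nd/2$. By the union bound, the failure probability is then $O(\kappa n\Delta/(\mu\eps))$.
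\end{remark}

\subsection{Lower bound for methods with a local target}

The hard instances are translates of the following function, which is constructed in Appendix~\ref{app}.

\begin{proposition}\label{prop:F}
There are absolute constants $c_0\in(0,1]$ and $C_0\ge1$ such that the following holds for all $\kappa$ larger than an absolute constant. For every $m\ge1$ and $n\ge m\kappa^7$, there is a function $F$ on $\R^m\times\R^{n-m}$ that satisfies \eqref{smooth} and \eqref{PL} and whose solution set is a graph $\{\chi(s)=(s,w(s)):s\in\R^m\}$ with
\begin{equation}\label{rough}
\|w(s)\|\le1,\qquad \|\chi(s)-\chi(s')\|\ge c_0\min\{1,\|s-s'\|\}^{C_0/\kappa}.
\end{equation}
If $m$ is a power of $4$ and $n\ge m^2\kappa^7$, then $F$ can in addition be taken periodic in its first $m$ variables, with respect to a full-rank lattice $\Lambda$ such that, for some $\ell\in[1,\kappa]$,
\begin{equation}\label{lattice}
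\Lambda\subset\ell m^{-1/2}\Z^m,\qquad \det\Lambda\le(\ell m^{-1/4})^m .
\end{equation}
\end{proposition}

From now on,
$$
c=\tfrac15c_0e^{-2C_0},\qquad C=19C_0,
$$
and $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$. In particular, $\Delta/L=R\delta\le cR\delta^{C/\kappa}$. We may assume that $x_0=0$.

Fix a method, a target and an accuracy $\eps\ge\Delta/L$, and write $\Pi=\Pi(\eps)$. For a scale $R'\le R$, put $d=\Delta/(LR')\le\eps/R'$ and
$$
f_p(x)=R'^2F\big(x/R'+(p,0)\big),\qquad p\in\R^m .
$$
Since $R'(0,w(p))$ minimizes $f_p$, we have $f_p\in\mathcal F$. If $\|p-p'\|\le d$, then $\nabla f_{p'}$ is an inexact gradient of $f_p$ in the sense of \eqref{noise}.

Define two maps $s_0,s_1:\R^m\to\R^m$ depending on the seed. The first describes the target:
\begin{equation}\label{s0}
\chi(s_0(p))=x_*(f_p,\omega)/R'+(p,0).
\end{equation}
The second describes the output: $\chi(s_1(p))$ is a point of the graph nearest to $\widehat x(\nabla f_p,\omega)/R'+(p,0)$.

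Let $\|p-p'\|\le d$. If the method succeeds on $f_p$ with the inexact gradient $\nabla f_{p'}$, then
$$
\|\chi(s_0(p))-\chi(s_1(p'))\|\le2(\eps/R'+d)\le4\eps/R' .
$$
Suppose that $\zeta\in(0,1]$ satisfies
\begin{equation}\label{zeta}
4\eps/R'<c_0\zeta^{C_0/\kappa}.
\end{equation}
Then \eqref{rough} shows that, whenever $\|p-p'\|\le d$,
\begin{equation}\label{edge}
\|s_0(p)-s_1(p')\|\le\zeta\quad\text{on an event of probability at least }\Pi .
\end{equation}
We shall take $\zeta$ much smaller than $d$. The next lemma shows that $s_0$ is then almost constant on a very large set.

\begin{lemma}\label{lem:walk}
Let $h>0$ and $b\in(0,1]$, and let $T$ be a positive even integer. Let $s_0,s_1:h\Z^m\to\R^m$ be random maps. Suppose that for all $p\in h\Z^m$ and $\xi\in\{\pm1\}^m$ we have $\|s_0(p)-s_1(p+h\xi)\|\le\zeta'$ on an event of probability at least $b$. Then, for some realization, there is a set $Y\subset h\Z^m$ with
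$$
|Y|\ge(b/4)^T\,T^{m/2},\qquad \|s_0(p)-s_0(p')\|\le2T\zeta'\quad\forall p,p'\in Y.
$$
\end{lemma}

\begin{proof}
Take a cube $B$ of lattice points so large that the cube $B'$, obtained by adding one layer, has $|B'|\le3|B|$. Form a bipartite graph on disjoint copies of $B$ and $B'$ by joining $p$ to $p+h\xi$ when the inequality in the hypothesis holds. For some realization this graph has at least $b2^m|B|$ edges.

Delete vertices of degree less than $b2^m/4$ one at a time, for as long as there are any. Fewer than $b2^m|B|$ edges are lost. So a non-empty graph of minimal degree at least $b2^m/4$ remains.

At least $(b/4)^T2^{mT}$ walks of length $T$ start at a remaining vertex of $B$. A walk is determined by its sign vectors, so at most $\binom T{T/2}^m\le2^{mT}T^{-m/2}$ of these walks end at any given point. Let $Y$ be the set of their endpoints.
\end{proof}

Now let the target be $K$-local with $1\le K\le e^\kappa$. Let $n\ge\kappa^8$ and $\eps\le cR\delta^{C/\kappa}$. Put $m=\lfloor n/\kappa^7\rfloor$ and $\alpha=2C_0/\kappa\le1/2$. Choose $R'$ and $\zeta$ so that
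$$
d^{1-\alpha}=\frac{c\Delta}{L\eps},\qquad \zeta=\frac{d^2}{5000K}.
$$
The two bounds on $\eps$ give $\delta\le d\le1$, so $R'\le R$. We have $\eps/R'=cd^\alpha$. Since $5000K\le e^{2\kappa}$, we also have $c_0\zeta^{C_0/\kappa}\ge5cd^\alpha$. Thus \eqref{zeta} holds.

Let $l$ be an odd positive integer with $ld\le K$, and put $h=ld/\sqrt m$. Divide the segment from $p$ to $p+h\xi$ into $l$ pieces of length $d$. Apply \eqref{edge} to each piece, using $s_0$ and $s_1$ alternately at the division points. By the union bound, the hypothesis of Lemma~\ref{lem:walk} holds with $\zeta'=l\zeta$ and $b=1-l(1-\Pi)$, provided that $b>0$.

Choose an even $T$ between $(45K/(ld))^2$ and $(46K/(ld))^2$. Then $2T\zeta'\le K$. Locality and \eqref{s0} give $\|s_0(p)-p\|\le K$, so the set $Y$ has diameter at most $3K$. The cubes of side $h$ centered at its points have disjoint interiors and lie in a ball of radius $3.5K$. Since $V_m\le(2\pi e/m)^{m/2}$, we get
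$$
(b/4)^T\Big(\frac{45K}{ld}\Big)^m\le|Y|\le\Big(\frac{15K}{ld}\Big)^m .
$$
Hence $b\le4e^{-m/T}$, which is also true if $b\le0$. This means that
\begin{equation}\label{key}
1-l(1-\Pi)\le4e^{-(l\tau)^2},\qquad\text{where}\quad \tau=\frac{\sqrt m\,d}{46K}.
\end{equation}
There are two cases.
\begin{enumerate}
\item If $\tau\ge2$, take $l=1$. Then $\Pi\le e^{-\tau^2/2}\le e^{-(\tau+\tau^2)/3}$.
\item If $\tau<2$, take the least odd $l\ge2/\tau$. Then $l\le6/\tau$, and $ld\le276K/\sqrt m\le K$ because $m\ge\kappa/2$ is large. By \eqref{key}, $1-\Pi\ge0.9/l\ge(\tau+\tau^2)/20$.
\end{enumerate}
In both cases $\Pi\le e^{-(\tau+\tau^2)/20}$. Finally, $m\ge n/(2\kappa^7)$ and $d\ge c^2(\Delta/(L\eps))^{1+C/\kappa}$. So for large $\kappa_0$ we have $\tau\ge20\theta_-$, where $\theta_-$ is defined below. We have proved the main result.

\begin{theorem}\label{thm:local}
Let $\kappa\ge\kappa_0$, $n\ge\kappa^8$, $1\le K\le e^\kappa$ and $\Delta/L\le\eps\le cR\delta^{C/\kappa}$. Then for every method and every $K$-local target
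$$
\Pi(\eps)\le\exp(-\theta_--\theta_-^2),\qquad \theta_-=\frac{\sqrt n}{K\kappa^4}\Big(\frac{\Delta}{L\eps}\Big)^{1+C/\kappa}.
$$
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa\ge\kappa_0$, $n\ge\kappa^{10}$ and $0<\beta\le1/2$. Let $\eps^*$ be the infimum of those $\eps$ for which some method with a $7\sqrt\kappa$-local target has $\Pi(\eps)\ge1-\beta$. Then
$$
\min\Big\{\Big(\frac{\sqrt n}{\beta\kappa^5}\Big)^{1-C/\kappa}\delta,\ c\,\delta^{C/\kappa}\Big\}
\le\frac{\eps^*}R\le
\min\Big\{2000\kappa^2\frac{\sqrt n}\beta\,\delta,\ 70\sqrt\kappa\,\delta^{1/(6\kappa)}\Big\}.
$$
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $\theta_+=\beta/2$ and from Proposition~\ref{prop:GD}.

For the lower bound, let $\eps\le cR\delta^{C/\kappa}$ and $\Pi(\eps)\ge1-\beta$. Apply Theorem~\ref{thm:local} to $\eps'=\max\{\eps,\Delta/L\}$. It gives $\theta_-\le2\beta$, so
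$$
(L\eps'/\Delta)^{1+C/\kappa}\ge\sqrt n/(\beta\kappa^5)>1 .
$$
Hence $\eps'=\eps$, and the bound follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:local} also limits the use of side information. Suppose that a method succeeds with probability $1/2$ after receiving $j$ bits, which may depend on $f$, the noise and the seed. For example, they may be saved from an earlier run. Guessing these bits gives a method of reliability at least $2^{-j-1}$. Under the assumptions of the theorem it follows that $j\ge\theta_-^2-1$, which is linear in $n$ when the other parameters are fixed.
\end{remark}

\subsection{Lower bound for methods with an arbitrary target}

Locality was used only to bound $|Y|$ from above. For a periodic $F$, we can instead count the classes modulo $\Lambda$.

Let $\eps=cR\delta^{C/\kappa}$ and $R'=R$, so that $d=\delta$. Condition \eqref{zeta} holds with $\zeta=\delta^{19}$. Let $m$ be the least power of $4$ with $\sqrt m\ge128\delta^{-5}$. Since $\delta\le1/\kappa$ is small, we have $\sqrt m\le256\delta^{-5}\le\delta^{-6}$ and $m^2\kappa^7\le\delta^{-28}$. So for $n\ge\delta^{-28}$ we may use the periodic function of Proposition~\ref{prop:F}. Put
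$$
N=\lceil\ell/\delta\rceil\le2\delta^{-2},\qquad h=\frac{\ell}{N\sqrt m},\qquad T=16\sqrt m\,N^2\le\frac{m\delta}2 .
$$
Since $h\sqrt m\le d$, relation \eqref{edge} lets us apply Lemma~\ref{lem:walk} with $b=\Pi$ and $\zeta'=\zeta$ (we may assume $\Pi>0$). By \eqref{lattice}, $\Lambda$ is a sublattice of $h\Z^m$ of index at most $(Nm^{1/4})^m$.

For $y\in\Lambda$, the functions $f_{p+y}$ and $f_p$ coincide, and so do their targets. By \eqref{s0}, $s_0(p+y)=s_0(p)+y$. Every non-zero $y\in\Lambda$ has $\|y\|\ge m^{-1/2}>m\zeta\ge2T\zeta$. Therefore distinct points of $Y$ lie in distinct classes modulo $\Lambda$, and
$$
(\Pi/4)^T\,(4Nm^{1/4})^m\le|Y|\le(Nm^{1/4})^m .
$$
Thus $\Pi\le4e^{-m/T}\le4e^{-2/\delta}\le e^{-1/\delta}$, and we obtain the following theorem.

\begin{theorem}\label{thm:global}
Let $\kappa\ge\kappa_0$ and $n\ge\delta^{-28}$. Then for every method and every target
$$
\Pi\big(cR\,\delta^{C/\kappa}\big)\le e^{-1/\delta}.
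$$
\end{theorem}

\begin{remark}
The theorem can be read without reference to a target. Run a method twice with the same seed, first with the exact gradient and then with an inexact one. Consider the event that the first output is within $\eps/2$ of $X^*(f)$ and the two outputs are within $\eps/2$ of each other. Take as the target the lexicographically least of the solutions nearest to the first output. Then the worst-case probability of this event is at most $\Pi(\eps)$.

For example, take $\delta=2^{-\kappa/C}$ with $\kappa$ large, and $n\ge\delta^{-28}$. This exponentially small noise already prevents every method from being both accurate and reproducible to within $cR/4$.
\end{remark}

\section{Conclusion}

For large $\kappa$, local targets and $n\ge\kappa^{10}$, we have determined how well a fixed solution of a smooth problem with the PL-condition can be recovered from noisy gradients with a shared seed. The answer is accurate up to powers of $\kappa$ and terms of order $1/\kappa$ in the exponents. Random rounding gives an error proportional to $\sqrt n\,\Delta$, and in this sense no method does better until the dimension is about $(LR/\Delta)^2$. Beyond that, the best exponent of $\Delta$ has order $\mu/L$, and the stopping rule of \cite{SKP} attains this order without randomization. For $n\ge(LR/\Delta)^{28}$, the same is true for arbitrary targets.

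The lower bounds are worst-case statements. Their constants $C$ and $\kappa_0$ are very large, and we have not optimized them. The hard functions have a Lipschitz gradient, but we claim no further smoothness. We leave open the exact powers of $\kappa$ and the exact dependence on $n$ for non-local targets.

\appendix

\section{The proof of Proposition \ref{prop:F}}\label{app}

The rough graph is a version of Schoenberg's embedding by Gaussian kernels \cite{Schoenberg}. We define an energy on mixtures of its truncated points and show that every mixture can be improved by a short move. We then pass to finite dimension and smooth the energy in the manner of Lasry and Lions \cite{LL}.

Throughout the appendix,
$$
P=10^8,\qquad c_1=10^{-7},\qquad a=1+\frac1P,\qquad \vt=\frac2{c_1\kappa},\qquad q=1-\vt .
$$
We assume that $\vt$ is smaller than a suitable absolute constant. In particular, $P\vt\le1$ and $qa\ge1+1/(2P)$. All constants in $O(\cdot)$ are absolute.

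\subsection{The energy}

Let $g(y)=e^{-\|y\|^2/2}$. Let $\gamma$ map $\R^m$ to a Hilbert space so that $\langle\gamma(s),\gamma(s')\rangle=g(s-s')$. Then
$$
\|\gamma(s)\|=1,\qquad \|\gamma(s)-\gamma(s')\|^2\le\min\{2,\|s-s'\|^2\}.
$$

An \emph{atom} is a pair $z=(s,J)$ with $s\in\R^m$ and $J\in\{0,1,\dots,\infty\}$. Its amplitudes are
$$
t_j=t_j(J)=\min\{1,\ (J+P-1-j)_+/P\},\qquad j\ge-1 .
$$
Thus $t_j=1$ for $j<J$, $t_j\le1-1/P$ for $j\ge J$, and $t_j=0$ for $j\ge J+P-1$. Also $t_j(J+1)=t_{j-1}(J)$. Put
$$
\Psi(z)=\big(q^{j/2}t_j\gamma(a^js)\big)_{j\ge0},\qquad \Phi(z)=\big(\sqrt P\,s,\ \Psi(z)\big).
$$

A \emph{mixture} $\lambda$ is a finitely supported probability measure on atoms, and $\E$ is the mean with respect to it. For a vector $X$ we write $\Var X=\E\|X-\E X\|^2$. Put
$$
\tau_j=\E t_j,\qquad v_j=\E\,t_j\gamma(a^js),\qquad V=\Var s,\qquad M=\E\Phi .
$$
Define a convex function $\psi$ on $[0,1]$ by $\psi(1)=1$ and $\psi'(\tau)=\frac1{32}+2\min\{\tau,\frac34\}$. The \emph{energy} of $\lambda$ is
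$$
H=PV+Q,\qquad Q=\sum_{j\ge0}q^j\big(\psi(\tau_j)-\|v_j\|^2\big).
$$
The function $\psi(\tau)-\tau^2$ is concave, with values $1/32$ at $0$ and $0$ at $1$. So it is at least $(1-\tau)/32$. Since $\|v_j\|\le\tau_j$,
\begin{equation}\label{level}
\psi(\tau_j)-\|v_j\|^2\ge\max\Big\{\frac{1-\tau_j}{32},\ \frac{1-\|v_j\|^2}{64}\Big\}.
\end{equation}
Primes will mark the same quantities for another atom or mixture.

\begin{lemma}\label{lem:descent}
For every mixture $\lambda$ there is a mixture $\lambda'$ such that
$$
H'+4\|M'-M\|^2\le(1-2c_1\vt)H .
$$
\end{lemma}

\begin{proof}
Put $G=V+\vt Q$, and note that $G\ge\vt H$.

\emph{The median.} Let $s^*$ minimize $y\mapsto\E\|s-y\|$. Take $y$ at distance $d>0$ from $s^*$, and let $p=\lambda\{\|s-y\|\le d/4\}$. Then
$$
0\le\E\|s-y\|-\E\|s-s^*\|\le-pd/2+(1-p)d,
$$
so $p\le2/3$. Hence at least a third of the mass is farther than $d/4$ from $y$.

For an atom, put $b_j=a^j\|s-s^*\|$. Let $I$ be the least $j\ge0$ with $b_j\ge8$, and $I=\infty$ if $s=s^*$. Since $\frac23+\frac13e^{-2}<\frac34$, the property of the median gives
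\begin{equation}\label{minor}
\langle\gamma(a^js),v_j\rangle\le\min\{\tau_j,3/4\}\quad\text{for }j\ge I .
\end{equation}
Therefore $\|v_j\|^2=\E\,t_j\langle\gamma(a^js),v_j\rangle\le1-\frac14\lambda\{I\le j\}$. Substituting this in \eqref{level} and summing gives the first of the bounds
\begin{equation}\label{moments}
\E q^I\le256\,\vt Q,\qquad \E b_0^2\le96V .
\end{equation}
For the second, note that the mean squared distance between two independent copies of $s$ equals $2V$ and is at least $\frac13\E(b_0/4)^2$.

Let $t_j^-=t_j(\min\{J,I\})$. Then $t_j^-\le t_j$, with equality for $j<I$. Put
$$
d_j=\E(t_j-t_j^-)\in[0,1],\qquad S=\sum_{j\ge0}q^jd_j .
$$

\emph{First move: truncation.} Replace $J$ by $\min\{J,I\}$ with probability $\sigma=1/320$. The law of $s$ does not change. We have $\tau_j'=\tau_j-\sigma d_j$ and $v_j'=v_j-\sigma e_j$, where $e_j=\E(t_j-t_j^-)\gamma(a^js)$. Here $\|e_j\|\le d_j$, and $\langle e_j,v_j\rangle\le d_j\min\{\tau_j,3/4\}$ by \eqref{minor}.

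The derivative of $\psi$ is $2$-Lipschitz. So the change in $\psi(\tau_j)-\|v_j\|^2$ is at most
$$
-\sigma d_j\psi'(\tau_j)+\sigma^2d_j^2+2\sigma d_j\min\{\tau_j,3/4\}\le-\sigma d_j/32+\sigma^2d_j .
$$
Also $\|M'-M\|^2\le\sigma^2S$. Hence
\begin{equation}\label{move1}
H'+4\|M'-M\|^2\le H-(\sigma/32-5\sigma^2)S=H-S/20480 .
\end{equation}

\emph{Second move: contraction.} Replace every atom $z=(s,J)$ by $z'=(s^*+(s-s^*)/a,\ J+1)$. Then $V'=V/a^2$, and for $j\ge0$ we have $\tau'_{j+1}=\tau_j$ and $\|v'_{j+1}\|=\|v_j\|$. Moreover, $\tau_0'=1$ and $1-\|v_0'\|^2\le V'$. Therefore
$$
H'\le(P+1)V/a^2+qQ=H-V/a-\vt Q\le H-G/2 .
$$

Next we bound the displacement. Since $a^j\|s'-s\|\le b_j/P$, the first component of $\Phi$ contributes at most $b_0^2/P$ to $\|\Phi(z')-\Phi(z)\|^2$. For the other components,
\begin{align*}
\|t_{j-1}\gamma(a^js')-t_j\gamma(a^js)\|^2
&\le2(t_{j-1}-t_j)^2+2t_j\min\{2,b_j^2/P^2\}\\
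&\le\frac2P(t_{j-1}-t_j)+4(t_j-t_j^-)+\frac{2}{P^2}\,t_j^-b_j^2 .
\end{align*}
Summation by parts gives $\sum_jq^j(t_{j-1}-t_j)=\vt\sum_jq^j(1-t_j)$. By \eqref{level}, the mean of this sum is at most $32\vt Q$.

The last term vanishes if $I=\infty$. Otherwise the numbers $q^jb_j^2$ form a geometric progression with ratio $qa^2\ge a$, and $b_I\le16$ unless $I=0$. So
$$
\sum_jq^jt_j^-b_j^2\le\sum_{j<I+P}q^jb_j^2\le Pe^2q^Ib_I^2\le Pe^2(256q^I+b_0^2).
$$
Since $2e^2<15$, Jensen's inequality and \eqref{moments} yield
$$
\|M'-M\|^2\le4S+\frac{16\cdot96\,V+(64+15\cdot256^2)\,\vt Q}P\le4S+\frac{G}{100}.
$$

If $S\le G/128$, the second move gives $H'+4\|M'-M\|^2\le H-G/4$. Otherwise, by \eqref{move1}, the first move gives $H'+4\|M'-M\|^2\le H-G/(128\cdot20480)$. In both cases the right-hand side is at most $H-2c_1G\le(1-2c_1\vt)H$.
\end{proof}

\subsection{Reduction of the dimension}

For two atoms, put
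$$
D(z,z')=P\|s-s'\|^2+\sum_{j\ge0}q^j\big(1-t_jt_j'\,g(a^j(s-s'))\big).
$$
Let $i$ be the least $j\ge0$ for which $a^j\|s-s'\|\ge1$ or $j\ge\min\{J,J'\}$. It is finite unless $z=z'$ and $J=\infty$. For $j\ge i$, the $j$-th term of the sum is at least $q^j/P$. Hence
\begin{equation}\label{Dlow}
D(z,z')\ge\frac{q^i}{P\vt}.
\end{equation}
The next lemma combines random Fourier features \cite{RR} with Assouad's cyclic reuse of coordinates \cite{Assouad}.

\begin{lemma}\label{lem:embed}
There is a map $W$ from atoms to a Euclidean space of dimension $O(m\vt^{-6}\ln^2(1/\vt))$ with the following properties. It is continuous in $s$, it satisfies $\|W\|^2\le4/\vt$, and $W(\cdot,J)\to W(\cdot,\infty)$ uniformly as $J\to\infty$. Moreover, for all atoms $z,z'$,
\begin{equation}\label{embed}
\big|\,\|W(z)-W(z')\|^2-\|\Psi(z)-\Psi(z')\|^2\big|\le O(\vt^2)\,D(z,z').
\end{equation}
\end{lemma}

\begin{proof}
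Let $B=\lceil12\vt^{-1}\ln(1/\vt)\rceil$, so that $q^{B/4}\le\vt^3$. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\R^m$. Put
$$
\widetilde\gamma(y)=\frac1{\sqrt N}\big(\cos\langle\xi_l,y\rangle,\ \sin\langle\xi_l,y\rangle\big)_{l\le N},\qquad
\widetilde g(y)=\frac1N\sum_{l\le N}\cos\langle\xi_l,y\rangle .
$$
Then $\langle\widetilde\gamma(y),\widetilde\gamma(y')\rangle=\widetilde g(y-y')$, and $\widetilde g(y)$ has mean $g(y)$.

The norm of a standard Gaussian $N\times m$ matrix exceeds $\sqrt N+\sqrt m+u$ with probability at most $e^{-u^2/2}$ \cite{DS}. So if $N\ge16m$, then with probability at least $1/2$ we have $\frac1N\sum_l\langle\xi_l,y\rangle^2\le4\|y\|^2$ for all $y$. In that case $\widetilde\gamma$ and $\widetilde g$ are $2$-Lipschitz, and $|\widetilde g(y)-g(y)|\le2\|y\|^2$.

The ball of radius $a^{2B}$ has a $\vt^2/6$-net with $e^{O(mB)}$ points. By Hoeffding's inequality, $|\widetilde g-g|$ exceeds $\vt^2/2$ at a given point with probability at most $2e^{-N\vt^4/8}$. Hence, for some $N=O(mB\vt^{-4})$, we can fix the $\x_l$ so that the Lipschitz bounds hold and
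\begin{equation}\label{kernel}
|\widetilde g(y)-g(y)|\le\min\{\vt^2,2\|y\|^2\}\le2\vt\|y\|\qquad\text{for }\|y\|\le a^{2B}.
\end{equation}

Let $W(z)$ consist of $B$ blocks, where block $k=0,\dots,B-1$ equals
$$
\sum_{j\equiv k\ (\mathrm{mod}\ B)}q^{j/2}t_j\widetilde\gamma(a^js).
$$
This block has norm at most $2q^{k/2}$. All the claims except \eqref{embed} follow.

To prove \eqref{embed}, take $z\ne z'$ and put $y=s-s'$. If $\|y\|>a^B$, the left-hand side is at most $16/\vt$, while $D\ge a^{2B}\ge q^{-2B}\ge\vt^{-3}$. So assume that $\|y\|\le a^B$. By \eqref{Dlow}, it suffices to bound the left-hand side by $O(\vt q^i)$.

Put $u_j=q^{j/2}(t_j\widetilde\gamma(a^js)-t_j'\widetilde\gamma(a^js'))$. For $j<i$ we have $t_j=t_j'=1$ and $a^j\|y\|\le a^{j-i+1}\le2q^{i-j}$. For $j\ge i$ we have $\|u_j\|\le2q^{j/2}$. In both cases $\|u_j\|\le4q^{i/2}q^{|j-i|/2}$. Distinct indices in one block differ by at least $B$, so
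$$
\Big|\|W(z)-W(z')\|^2-\sum_j\|u_j\|^2\Big|\le16\,q^iq^{B/4}\Big(\sum_{l\in\Z}q^{|l|/4}\Big)^2=O(\vt q^i).
$$

The difference between $\sum_j\|u_j\|^2$ and $\|\Psi(z)-\Psi(z')\|^2$ is at most $2\sum_jq^j|\widetilde g(a^jy)-g(a^jy)|$. We split this sum into three parts.
\begin{itemize}
\item For $j<i$, the last bound in \eqref{kernel} gives $O(\vt q^i)\sum_{l\ge1}(qa)^{-l}=O(\vt q^i)$.
\item For $i\le j\le i+B$, we have $a^j\|y\|\le a^{2B}$, and \eqref{kernel} gives at most $2\vt q^i$.
\item The terms with $j>i+B$ give at most $4q^{i+B}/\vt=O(\vt q^i)$.\qedhere
\end{itemize}
\end{proof}

\subsection{The periodic version}

Let $m=4^k$. We use a standard family of signs with limited independence (cf.\ \cite{ABI}) and the lattice construction of Barnes and Wall \cite{BW}.

Index the coordinates of $\R^m$ by the elements $v$ of the field $\mathbb F_m$. Identify this field with $\{0,1\}^{2k}$ by a basis over $\mathbb F_2$. Consider the $m^2$ vectors
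$$
\xi=\big((-1)^{\operatorname{Tr}(\alpha v+\alpha'v^3)}\big)_{v},\qquad \alpha,\alpha'\in\mathbb F_m .
$$
The average of $\xi_v\xi_{v'}$ vanishes unless $v=v'$. The average of a product of four entries vanishes unless both the four indices and their cubes sum to zero. In characteristic two,
$$
(v+v'+v'')^3+v^3+v'^3+v''^3=(v+v')(v'+v'')(v+v''),
$$
so such indices coincide in pairs. Thus $\langle\xi,y\rangle^2$ has average $\|y\|^2$, and $\langle\xi,y\rangle^4$ has average at most $3\|y\|^4$.

Put $\sigma=\vt^{-3/2}$ and
$$
\Gamma(s)=\frac\sigma m\Big(\cos\frac{\langle\xi,s\rangle}\sigma,\ \sin\frac{\langle\xi,s\rangle}\sigma\Big)_\xi\in\R^{2m^2}.
$$
From $u^2-u^4/12\le2(1-\cos u)\le u^2$ we get, for $y=s-s'$,
\begin{equation}\label{Gamma}
\Big(1-\frac{\vt^3\|y\|^2}4\Big)\|y\|^2\le\|\Gamma(s)-\Gamma(s')\|^2\le\|y\|^2 .
\end{equation}

Take the map $W$ of Lemma~\ref{lem:embed} for the dimension $2m^2$, and consider $(s,J)\mapsto W(\Gamma(s),J)$. By \eqref{Gamma}, applying $\Gamma$ does not increase $D$. By \eqref{Gamma} and the convexity of the exponential, it changes each value $g(a^jy)$ by at most $\vt^3\|y\|^2/4$. So it changes $\|\Psi(z)-\Psi(z')\|^2$ by at most $\vt^2\|y\|^2\le\vt^2D$. The composed map therefore has all the properties in Lemma~\ref{lem:embed}, with $m^2$ in place of $m$ in the dimension.

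It remains to find periods of $\Gamma$. For $A\subset\{1,\dots,2k\}$, let $v^A\in\{0,1\}$ be the product of the bits of $v$ with indices in $A$. Define
$$
\Lambda_0=\Big\{y\in\R^m:\ 2^{\lceil|A|/2\rceil}\sum_vy_vv^A\in\Z\ \text{ for all }A\Big\}.
$$
After a suitable ordering, the integer matrix $(v^A)_{A,v}$ is triangular with unit diagonal. The average value of $|A|$ is $k$. Hence
\begin{equation}\label{L0}
\Lambda_0\subset2^{-k}\Z^m=m^{-1/2}\Z^m,\qquad \det\Lambda_0=\prod_A2^{-\lceil|A|/2\rceil}\le2^{-km/2}=m^{-m/4}.
\end{equation}

The exponent $\operatorname{Tr}(\alpha v+\alpha'v^3)$ is a polynomial of degree at most two in the bits of $v$. So, as an integer, $\xi_v$ is a product of factors $1-2v^A$ with $|A|\le2$. When this product is expanded, the coefficient of each monomial $v^A$ is divisible by $2^{\lceil|A|/2\rceil}$. Therefore $\langle\xi,y\rangle\in\Z$ for all $y\in\Lambda_0$, and $\Gamma$ is periodic with respect to $2\pi\sigma\Lambda_0$.

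\subsection{The objective function}

Let $W$ be the map of Lemma~\ref{lem:embed} or its periodic version, and put $\phi(z)=(\sqrt P\,s,W(z))$. For large $\kappa$, this vector has at most $m\kappa^7$ coordinates, or $m^2\kappa^7$ in the periodic case. We pad it with zeros to a vector of $\R^n$. Define
$$
\widetilde M=\E\phi,\qquad \widetilde H=H-\Var\Phi+\Var\phi .
$$
The quantity
\begin{equation}\label{convex}
\widetilde H+\|\widetilde M\|^2=\sum_jq^j\big(\psi(\tau_j)-\E t_j^2\big)+\E\|\phi\|^2
\end{equation}
is a convex function of $\lambda$.

\emph{Transfer of Lemma~\ref{lem:descent}.} By \eqref{level}, the mean of $D$ under $\lambda\otimes\lambda$ is at most $64H$. Using
$$
1-\langle v_j,v_j'\rangle=\tfrac12\big[(1-\|v_j\|^2)+(1-\|v_j'\|^2)+\|v_j-v_j'\|^2\big],
$$
we see that its mean under $\lambda\otimes\lambda'$ is at most $32(H+H')+\|M-M'\|^2$. For the mixture $\lambda'$ of Lemma~\ref{lem:descent}, the means of $D$ under $\lambda\otimes\lambda$, $\lambda\otimes\lambda'$ and $\lambda'\otimes\lambda'$ are therefore all $O(H)$.

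A variance is half the mean squared distance between two independent copies. The squared distance between two means is the mean squared distance under $\lambda\otimes\lambda'$ minus the two variances. So by \eqref{embed}, passing from $\Phi$ to $\phi$ changes each of $H$, $H'$ and $\|M-M'\|^2$ by $O(\vt^2)H$. For small $\vt$ we obtain
\begin{equation}\label{descent2}
\widetilde H\ge H/2,\qquad \widetilde H'+4\|\widetilde M'-\widetilde M\|^2\le(1-c_1\vt)\widetilde H .
\end{equation}
Also $\Var\phi=O(H)$, because $\|\Phi(z)-\Phi(z')\|^2\le2D(z,z')$.

\emph{Smoothness.} For $u\in\R^n$, put
$$
F_0(u)=\inf_\lambda\big\{\widetilde H+2\|u-\widetilde M\|^2\big\}\ge0 .
$$
The function $F_0(u)-2\|u\|^2$ is concave, being an infimum of affine functions. By \eqref{convex}, the function
$$
F_0(u)+2\|u\|^2=\inf_\lambda\big\{\widetilde H+\|\widetilde M\|^2+\|\widetilde M-2u\|^2\big\}
$$
is convex, being a partial infimum of a jointly convex function. It is a standard fact (see \cite{LL}) that a function with these two properties is differentiable and has a $4$-Lipschitz gradient.

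\emph{The PL-condition.} For fixed $\lambda$, the function $u\mapsto\widetilde H+2\|u-\widetilde M\|^2-F_0(u)$ is non-negative and $8$-smooth. So the squared norm of its gradient is at most $16$ times its value. It follows that $4(u-\widetilde M)\to\nabla F_0(u)$ along any sequence of mixtures that approaches the infimum $F_0(u)$.

By \eqref{descent2}, for every mixture,
$$
F_0(u)\le\widetilde H'+2\|u-\widetilde M'\|^2\le(1-c_1\vt)\widetilde H+4\|u-\widetilde M\|^2 .
$$
Along a minimizing sequence $\limsup\widetilde H\le F_0(u)$. In the limit we get
$$
c_1\vt F_0(u)\le\|\nabla F_0(u)\|^2/4 .
$$
Since $\min F_0=0$, as we show next, this is the PL-condition with constant $2c_1\vt=4/\kappa$.

\emph{The solution set.} The mixture concentrated at $(s,\infty)$ has $\widetilde H=0$, so $F_0(\phi(s,\infty))=0$.

Conversely, let $F_0(u)=0$. Along a minimizing sequence, $H\to0$ and $\widetilde M\to u$. By \eqref{level} and the bound $\Var\phi=O(H)$,
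$$
\E\Big[\|\phi(z)-u\|^2+\sum_jq^j(1-t_j)\Big]\to0 .
$$
So there are atoms $(s_l,J_l)$ with $\phi(s_l,J_l)\to u$ and $J_l\to\infty$. The first component of $\phi$ shows that $s_l$ converges to some $s$. Then $u=\phi(s,\infty)$, by the continuity and uniform convergence in Lemma~\ref{lem:embed}.

\emph{Roughness.} Let $z=(s,\infty)$ and $z'=(s',\infty)$ be distinct. Then $\|\Phi(z)-\Phi(z')\|^2\ge D(z,z')$, so \eqref{embed} and \eqref{Dlow} give $\|\phi(z)-\phi(z')\|^2\ge q^i/(2P\vt)$. Here $a^{1-i}\ge\min\{1,\|s-s'\|\}$ and $\ln(1/q)/\ln a\le4P\vt$. Hence
\begin{equation}\label{rough0}
\|\phi(s,\infty)-\phi(s',\infty)\|^2\ge\frac1{4P\vt}\min\{1,\|s-s'\|\}^{4P\vt}.
\end{equation}

\emph{Scaling.} Put
$$
F(x)=\frac{L\vt}{16}\,F_0\Big(\frac{2x}{\sqrt\vt}\Big).
$$
This function satisfies \eqref{smooth} and \eqref{PL}. Its solution set $\{\frac{\sqrt\vt}2\phi(s,\infty)\}$ is a graph over the variable $\frac12\sqrt{P\vt}\,s$, and $\|w\|\le1$ because $\|W\|^2\le4/\vt$. Since $P\vt\le1$, inequality \eqref{rough0} gives \eqref{rough} with $c_0=1/(4\sqrt P)$ and $C_0=4P/c_1$.

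In the periodic case, shift all atoms by a vector $y\in2\pi\sigma\Lambda_0$. This preserves $\widetilde H$ and adds $(\sqrt P\,y,0)$ to $\widetilde M$. So $F$ is periodic with respect to $\Lambda=\ell\Lambda_0$, where $\ell=\pi\sqrt P/\vt=\pi\kappa/2000$. For large $\kappa$ we have $\ell\in[1,\kappa]$, and \eqref{lattice} follows from \eqref{L0}. This completes the proof of Proposition~\ref{prop:F}.\qed

\end{document}
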